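# A Short Proof of a Corrected Two-Threshold Theorem for Cash-Flow Based Inventory Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that buys inventory with its own cash and with bank credit faces two interest rates, one on deposits and a higher one on loans. Katehakis, Melamed and Shi state that its optimal ordering policy is given by two thresholds per period, each identified by a first-order equation. We give a short, self-contained proof for independent, non-stationary demands with densities. It uses no second derivatives and no separate analysis of the last period. We assume two cost conditions that the original statement omits, neither of which can be dropped: selling a unit is better than keeping it at replacement cost, and buying a unit only to salvage it loses money. The thresholds are the largest root of the loan equation and the smallest root of the deposit equation. If the demand distribution function is strictly increasing, neither equation has another root in the range where its interest rate applies. An example shows that further roots can occur outside that range.

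## 1 Introduction

A small firm often pays for its stock partly in cash and partly on credit. Because a loan costs more than a deposit earns, the effective cost of a unit jumps at the point where the cash runs out. Today's order also changes tomorrow's cash, so ordering and financing have to be planned together.

Katehakis, Melamed and Shi (2016), hereafter KMS, study this problem over a finite horizon, with lost sales and with time-varying demands, prices and interest rates. Their main result is Theorem 3 of the arXiv version, whose numbering we follow. It gives thresholds $0<\alpha_n\le\beta_n$ for each period $n$. If its net worth is below $\alpha_n$, the firm orders up to $\alpha_n$. If its net worth is above $\beta_n$, it orders up to $\beta_n$. In between, it spends exactly the cash it has. Each threshold is said to be uniquely identified by a first-order equation. The derivation first solves the last period explicitly, and then carries concavity backward through a $3\times3$ Hessian computation.

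The contribution of this paper is a shorter proof, which rests on two choices.

First, we treat the bank balance as a free variable. The kink caused by the two interest rates then lies in the budget constraint and not in the payoff. The whole policy, including the order of the thresholds, follows from a deterministic lemma about a smooth concave function.

Second, we allow the inventory argument of the value function to be negative, reading a negative value as zero. Stock minus demand then enters that argument linearly. Concavity follows by composition, with no auxiliary lemma on monotonicity in inventory. The next state also no longer has an atom on the boundary of the state space, and it almost surely misses the two lines on which the value function may fail to be differentiable.

The theorem as printed needs two corrections. It requires cost conditions, and we use (A1) and (A2) of Section 3. Also, uniqueness must be restricted to the range where the relevant interest rate applies, and it holds up to flat stretches of the demand distribution function. Section 6 shows that the statement is false without these corrections. With them, Theorem 1 gives all of its assertions. It also supplies four points that the original proof does not argue: the derivatives exist, and the roots exist, are positive, and are ordered.

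Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 solves one period with a general payoff, and Section 5 applies the result to the full horizon. Section 6 gives the counterexamples, and Section 7 concludes. The proofs are collected in the Appendix.

## 2 Literature Review

Two strands of work bear on this paper.

The first concerns multi-period inventory control with limited cash. Chao, Chen and Wang (2008) obtain a capital-dependent base-stock policy for a retailer who cannot borrow. Short-term financing is added by Li, Chen and Wang (2011) and by Gong, Chao and Simchi-Levi (2014). Later papers treat trade credit (Luo and Shang 2019), fixed ordering costs (Chen and Rossi 2019), and loans secured on inventory (Fu et al. 2021).

Apart from KMS, the closest work is Gong et al. (2014). For stationary data and a more general interest schedule, they show that a base-stock level depending on the firm's equity is optimal. The use of inventory and net worth as state variables, and the joint concavity of the value function, belong to this line of work and are not claimed here. An equity-dependent base-stock level does not by itself give the KMS theorem, which also concerns the derivatives of the value function and the roots of two equations. Our proof obtains all of these in one induction.

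The second strand supplies the tools. The three regimes of an investor who borrows and lends at different rates go back to Hirshleifer (1958), and Lemma 1(i) is a version of his picture. Our differentiability argument is the lower-support argument of Benveniste and Scheinkman (1979). We rule out very large stocks by a standard sample-path comparison with total remaining demand; Chen and Rossi (2019, Lemma 1) use total remaining demand for a similar purpose. No result from the inventory literature is used in the proofs.

## 3 Model Formulation

The model is that of KMS. The periods are $n=1,\dots,N$. The demands $D_n\ge0$ are independent, and each has a density and a distribution function $F_n$. Period $n$ has unit cost $c_n>0$, price $p_n$, deposit rate $i_n$ and loan rate $\ell_n$, where
$$0\le i_n<\ell_n,\qquad c_n(1+\ell_n)<p_n .$$
Unmet demand is lost. A leftover unit costs $h_n\ge0$ to hold when $n<N$. We put $h_N=-s$, where the salvage value $s$ may be negative.

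The state is $(x_n,y_n)$. Here $x_n\ge0$ is the inventory and $y_n\in\mathbb R$ is the cash divided by $c_n$. The *net worth* is $\xi_n=x_n+y_n$. Let $c_{N+1}>0$ be an arbitrary unit of account for terminal cash, and write $p_n',h_n',c_n'$ for $p_n,h_n,c_n$ divided by $c_{n+1}$. Put
$$a_n=c_n'(1+\ell_n),\qquad b_n=c_n'(1+i_n),\qquad K_n(t)=\min\{a_nt,\,b_nt\}.$$
Thus $K_n$ applies the deposit rate to a positive balance and the loan rate to a negative one. If the firm raises its stock to $z\ge x_n$, then
$$x_{n+1}=(z-D_n)^+,\qquad y_{n+1}=p_n'z-(p_n'+h_n')(z-D_n)^++K_n(\xi_n-z).\tag{1}$$

The value $V_n(x,y)$ is the supremum of expected terminal cash over all rules that choose nonnegative orders as functions of past demands. Its dynamic programming equations are
$$V_n(x_n,y_n)=\sup_{z\ge x_n}\mathbb E\,V_{n+1}(x_{n+1},y_{n+1}),\qquad V_{N+1}(x,y)=c_{N+1}y.\tag{2}$$

We add two conditions.

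**(A1)** $c_{n+1}<p_n+h_n$ for $n<N$.

**(A2)** For $n\le N$,
$$\delta_n:=c_n\prod_{j=n}^N(1+i_j)+\sum_{j=n}^N h_j\prod_{l=j+1}^N(1+i_l)>0 .$$

Condition (A1) says that selling a unit is better than keeping it at replacement cost. It is weaker than the condition $c_{n+1}\le c_n(1+\ell_n)+h_n$, which KMS impose later, in their Proposition 3.

In (A2), $\delta_n$ is the terminal loss, at deposit rates, on a unit that is bought in period $n$ and never sold. The condition holds, for instance, if $s<c_n(1+i_n)$ for every $n$.

By (A2), $s<p_N$. We choose $c_{N+1}\in(0,p_N-s)$. Together with (A1), this gives
$$k_n:=p_n'+h_n'-1>0\qquad\text{for all } n\le N.$$

## 4 The Single Period Problem

Fix $0<b<a$ and let $K(t)=\min\{at,bt\}$. A firm with net worth $\xi$ that stocks $z$ units has bank balance $m=K(\xi-z)$ and receives a payoff $H(z,m)$. The subscripts $z,m,x,\xi$ denote partial derivatives.

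Call $H:\mathbb R^2\to\mathbb R$ *admissible* if the following hold.

- **(P1)** $H$ is concave and continuously differentiable, and $H_m>0$.
- **(P2)** $H_z>aH_m$ whenever $z=0$.
- **(P3)** There is an $M$ such that $H_z<bH_m$ whenever $z\ge M$.

Call $U:\mathbb R^2\to\mathbb R$ *regular* if it is concave, is strictly increasing in $\xi$, satisfies $U(x,\xi)=U(x^+,\xi)$, and is differentiable off the lines $x=0$ and $x=\xi$.

The objective, and the marginal payoffs of a unit financed at each of the two rates, are
$$G(z,\xi)=H\bigl(z,K(\xi-z)\bigr),\qquad \phi(z)=H_z-aH_m,\qquad \psi(z)=H_z-bH_m .$$
The derivatives are taken at $(z,K(\xi-z))$.

**Lemma 1.** *Let $H$ be admissible.*

*(i) Fix $\xi\in\mathbb R$. On $[0,\infty)$, the function $\phi$ has a largest zero $\alpha$, the function $\psi$ has a smallest zero $\beta$, and $0<\alpha<\beta$. The point $S(\xi)$ of $[\alpha,\beta]$ nearest to $\xi$ maximizes $G(\cdot,\xi)$.*

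*(ii) The supremum $U(x,\xi)=\sup_{z\ge x^+}G(z,\xi)$ is attained at $z=\max\{x,S(\xi)\}$, and $U$ is regular.*

## 5 Optimal Solution for the Multiple Period Problem

For all real arguments, define
$$U_n(x,\xi)=V_n(x^+,\xi-x^+),$$
$$H_n(z,m)=\mathbb E\,U_{n+1}\bigl(z-D_n,\;p_n'z+m-k_n(z-D_n)^+\bigr).\tag{3}$$
The sum of the two equations in (1) is the next net worth. Hence (2) becomes
$$U_n(x,\xi)=\sup_{z\ge x^+}H_n\bigl(z,K_n(\xi-z)\bigr),\tag{4}$$
which is the problem of Section 4.

**Lemma 2.** *Assume (A1) and (A2). Fix $n\le N$, and write $H=H_n$ and $U=U_{n+1}$.*

*(i) $U$ is regular, and $H$ is admissible for $(a,b)=(a_n,b_n)$.*

*(ii) $U$ is almost surely differentiable at the random point in (3), and*
$$H_m=\mathbb E[U_\xi],\qquad H_z=p_n'\,\mathbb E[U_\xi]+\mathbb E\bigl[(U_x-k_nU_\xi)\mathbf 1_{\{z>D_n\}}\bigr].\tag{5}$$

*(iii) If $F_n(z_1)<F_n(z_2)$, the midpoint concavity inequality for $H$ between $(z_1,m_1)$ and $(z_2,m_2)$ is strict.*

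For an interest rate $r$, consider the following equation in $z\ge0$, with the derivatives evaluated at the state (1):
$$\mathbb E\left[\left(\frac{\partial V_{n+1}}{\partial x}-(p_n'+h_n')\frac{\partial V_{n+1}}{\partial y}\right)\mathbf 1_{\{z>D_n\}}\right]=\bigl[c_n'(1+r)-p_n'\bigr]\,\mathbb E\left[\frac{\partial V_{n+1}}{\partial y}\right].\tag{6}$$
We call it the *loan equation* when $r=\ell_n$ and the *deposit equation* when $r=i_n$. These are Eqs. (18) and (19) of KMS.

**Theorem 1 (The $(\alpha_n,\beta_n)$ policy).** *Assume (A1) and (A2). Fix a period $n\le N$ and a state $(x_n,y_n)$.*

*(i) Both sides of (6) are well defined for every $z\ge0$. The loan equation has a largest root $\alpha_n$, and the deposit equation has a smallest root $\beta_n$. They depend on the state only through $\xi_n$, and $0<\alpha_n<\beta_n$.*

*(ii) An optimal order quantity is*
$$q_n^*(x_n,y_n)=\begin{cases}(\beta_n-x_n)^+,&\xi_n\ge\beta_n,\\ y_n^+,&\alpha_n\le\xi_n<\beta_n,\\ (\alpha_n-x_n)^+,&\xi_n<\alpha_n.\end{cases}\tag{7}$$

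*(iii) Every root $z\ge\xi_n$ of the loan equation satisfies $F_n(z)=F_n(\alpha_n)$. Every root $z\le\xi_n$ of the deposit equation satisfies $F_n(z)=F_n(\beta_n)$. If $F_n$ is strictly increasing on $[0,\infty)$, these roots therefore equal $\alpha_n$ and $\beta_n$, respectively, and $q_n^*$ is the only optimal order.*

**Remarks.**

1. The uniqueness of roots in (iii) also covers demands whose support is an interval, such as uniform demands, provided $c_{n+1}<c_n(1+i_n)+h_n$. Indeed, $U_x\le0$, because $U$ is concave and is constant in $x$ for $x\le0$. So (5) gives $H_z=p_n'H_m>a_nH_m$ if $F_n(z)=0$, and $H_z\le(1-h_n')H_m<b_nH_m$ if $F_n(z)=1$. Every root therefore has $0<F_n(z)<1$.

2. Equation (6) has a second possible reading, in which the next state is computed at rate $r$ for every $z$, whatever the sign of the balance. The equations then ask for stationary points of the concave functions $H_n(z,a_n(\xi_n-z))$ and $H_n(z,b_n(\xi_n-z))$. Positive roots $\hat\alpha,\hat\beta$ exist by (P2) and (P3). By Lemma 2(iii), they are unique on all of $[0,\infty)$ if $F_n$ is strictly increasing there.

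   Formula (7) remains valid with these roots. The derivatives of the two functions agree with $\phi$ on $z\ge\xi_n$ and with $\psi$ on $z\le\xi_n$, respectively. So $\hat\alpha$ maximizes $G$ if $\xi_n<\hat\alpha$, and $\hat\beta$ does so if $\xi_n\ge\hat\beta$. Otherwise $\phi(\xi_n)\le0\le\psi(\xi_n)$, and $\xi_n$ is a maximizer. Under this reading, however, $\hat\alpha\le\hat\beta$ can fail; see Example 3.

Substituting $V_{N+1}=c_{N+1}y$ in (6) recovers the single-period solution of KMS.

**Corollary 1.** *If $s<c_N(1+i_N)$, the last-period thresholds do not depend on the state, and*
$$F_N(\alpha_N)=\frac{p_N-c_N(1+\ell_N)}{p_N-s},\qquad F_N(\beta_N)=\frac{p_N-c_N(1+i_N)}{p_N-s}.$$

## 6 Numerical Examples

This section shows why the corrections are needed. The proof of Theorem 1 does not use it.

Two obstructions appear already for $N=1$, where the deposit equation is $(p_1-s)F_1(z)=p_1-c_1(1+i_1)$. It has no root if $s>c_1(1+i_1)$, so (A2) cannot be omitted. It has an interval of roots if $F_1$ is flat at the required level.

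The remaining examples have $N=2$ and share the last period
$$c_2=1,\quad p_2=31,\quad i_2=0,\quad \ell_2=29,\quad s=0,\quad D_2\sim\mathcal U[10,11].$$
The numbers are chosen for hand calculation. Condition (A2) holds because $s=0$. By Corollary 1, $10<\alpha_2<\beta_2<11$. Hence for $x\le10$ we have $U_2(x,\xi)=u(\xi)$, where $u'>0$, $u'(\xi)=30$ for $\xi\le10$, and $u'(\xi)=1$ for $\xi\ge11$.

**Example 1 (Condition (A1) cannot be omitted).** Let $c_1=1/3$, $p_1=1/2$, $h_1=i_1=0$, $\ell_1=1/4$ and $\xi_1=1000$. Let $D_1$ be uniform on $[0,1]\cup[60,61]$.

Let $g(z)$ be the first-period objective with all loan interest waived. It bounds the true objective from above. The two agree for $z\le72$, where no loan is needed in either period, and there the deposit equation reads $g'(z)=0$. We have
$$g'(z)=-\tfrac13+\tfrac12\,\mathbb P(D_1>z)+\mathbb E\Bigl[\min\bigl\{1,\,31(1-F_2(z-D_1))\bigr\}\mathbf 1_{\{z>D_1\}}\Bigr].$$
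This equals $1/6$ at $0$, $-1/12$ on $[12,60]$, $1/6$ on $[61,70]$, and $-1/3$ on $[72,\infty)$. So the deposit equation has roots in $(0,12)$, $(60,61)$ and $(70,72)$. All three lie below $\xi_1$, and $F_1$ takes different values at them.

Moreover, $g'\le1/6$ on $[60,72]$, so $g(z)<g(12)$ for all $z>12$. A firm with $x_1=0$ therefore stocks at most $12$ units. A firm with the same net worth and $x_1=61$ places a positive order. Thus no thresholds depending only on net worth satisfy (7).

**Example 2 (Several roots outside the range in Theorem 1(iii)).** Let $c_1=1/2$, $p_1=3$, $h_1=i_1=0$, $\ell_1=3$, $\xi_1=16$ and $D_1\sim\mathcal U[0,14]$. Both (A1) and (A2) hold. For $0\le z\le10$,
$$\phi(z)=\mathbb E\Bigl[\bigl(\mathbf 1_{\{D_1>z\}}-\mathbf 1_{\{D_1<z\}}\bigr)\,u'\bigl(8+\tfrac z2+2\min\{z,D_1\}\bigr)\Bigr].$$
Thus $\phi(0)=30$. Keeping only the events $D_1>2$ and $D_1\le1/2$ gives $14\,\phi(2)\le12-15<0$. On $[6,10]$ we have $\phi(z)=1-z/7$. The loan equation therefore has roots in $(0,2)$, in $(2,6)$ and at $7$, all in the interior of the support of $D_1$.

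**Example 3 (The second reading can reverse the thresholds).** Let $c_1=h_1=\ell_1=1$, $p_1=3$, $i_1=0$, $\xi_1=12$ and $D_1\sim\mathcal U[0,14]$. Again (A1) and (A2) hold. With $\rho=1+r$ and $0\le z\le10$, the derivative in Remark 2 is
$$\mathbb E\Bigl[\bigl(3\cdot\mathbf 1_{\{D_1>z\}}-\rho\bigr)\,u'\bigl(3\min\{z,D_1\}+\rho(12-z)\bigr)\Bigr].$$
For $\rho=2$ and $z\le6$ it equals $1-3z/14$, so $\hat\alpha=14/3$. For $\rho=1$ and $z=4$, the events $D_1>4$ and $D_1\le2/3$ contribute $20/14$ and $-20/14$, and the remaining demands contribute a negative amount. Hence $\hat\beta<4<\hat\alpha$.

## 7 Concluding Remarks

Under (A1) and (A2), each period of the KMS model maximizes a smooth concave payoff along a budget line with one kink. Maximization turns an admissible payoff into a regular value function, and averaging over demand turns a regular value function back into an admissible payoff. These two steps give the policy together with its first-order equations.

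We have not re-examined the myopic bounds, the algorithm or the model extensions of KMS. Example 2 shows that a numerical search for the thresholds should not assume that $\phi$ is monotone on the whole half-line.

## Appendix

We use the following textbook facts about a finite concave function on $\mathbb R^2$ (Rockafellar 1970, Theorems 10.4, 23.4, 25.1 and 25.5). It is Lipschitz on bounded sets and has a supergradient at every point. It is differentiable wherever the supergradient is unique. If it is differentiable everywhere, its gradient is continuous.

**Proof of Lemma 1.** The function $G$ is jointly concave, because $K$ is concave and $H$ is concave and increasing in $m$.

(i) By (P1), $\phi$ and $\psi$ are continuous and $\phi<\psi$. By (P2) and (P3), both are positive at $0$ and negative for large $z$. So $\alpha$ and $\beta$ exist and are positive. Also $\phi\le0$ on $[\alpha,\infty)$ and $\psi>0$ on $[0,\beta)$.

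The slope of $G(\cdot,\xi)$ is $\psi$ to the left of $\xi$ and $\phi$ to the right. Hence $\psi$ is nonincreasing on $(-\infty,\xi]$ and $\phi$ is nonincreasing on $[\xi,\infty)$.

Suppose that $\beta\le\alpha$, and let $t$ be the point of $[\beta,\alpha]$ nearest to $\xi$. Then $t=\alpha$ or $t\ge\xi$, and likewise $t=\beta$ or $t\le\xi$. This gives the contradiction
$$0=\phi(\alpha)\le\phi(t)<\psi(t)\le\psi(\beta)=0 .$$

If $\xi<\alpha$, the slope at $\alpha$ is $\phi(\alpha)=0$. If $\xi>\beta$, the slope at $\beta$ is $\psi(\beta)=0$. If $\alpha\le\xi\le\beta$, the left and right slopes at $\xi$ satisfy $\psi(\xi)\ge0\ge\phi(\xi)$. In each case $S(\xi)$ is a maximizer.

(ii) Since $G(\cdot,\xi)$ is concave and $S(\xi)>0$, the constrained maximum is attained at $\max\{x,S(\xi)\}$. The constraints $z\ge0$ and $z\ge x$ are linear, so $U$ is concave. It is strictly increasing in $\xi$, because $G$ is and the maximum is attained. Clearly $U(x,\xi)=U(x^+,\xi)$.

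Now let $x_0\ne\xi_0$, and let $z_0=\max\{x_0,S(\xi_0)\}>0$. For $(x,\xi)$ near $(x_0,\xi_0)$, choose a feasible stock level as follows.

- If $z_0>x_0$, keep the bank balance fixed by taking $z=z_0+\xi-\xi_0$. The payoff is $L(x,\xi)=H(z_0+\xi-\xi_0,\,K(\xi_0-z_0))$.
- If $z_0=x_0$, order nothing. The payoff is $L(x,\xi)=H(x,K(\xi-x))$, and $K$ is linear near $\xi_0-x_0\ne0$.

In both cases $L$ is differentiable at $(x_0,\xi_0)$, equals $U$ there, and is at most $U$ nearby. Every supergradient of $U$ at this point must therefore equal $\nabla L$. So $U$ is differentiable there. ∎

**Proof of Lemma 2.** The function $U_{N+1}(x,\xi)=c_{N+1}(\xi-x^+)$ is regular. By (4) and Lemma 1(ii), $U_n$ is regular whenever $H_n$ is admissible. By backward induction, it suffices to prove the claims about $H=H_n$ assuming that $U=U_{n+1}$ is regular. We drop the index $n$ where no confusion can arise.

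*Concavity and (iii).* In (3), the first argument of $U$ is affine in $(z,m)$. The second is concave, since $k>0$. As $U$ is concave and increasing in its second argument, the integrand is concave. For $z_1<D<z_2$, the midpoint inequality for the second argument is strict, and $U$ is strictly increasing in that argument. This event has probability $F(z_2)-F(z_1)$, which gives (iii).

*Smoothness, (ii) and (P2).* Let $w=z-D$. The point in (3) lies on one of the two exceptional lines only if $w=0$ or $w+kw^+=p'z+m$. This excludes at most two values of $D$, so the integrand is almost surely differentiable at $(z,m)$.

The integrand depends on $D$ only through $w^+\in[0,z^+]$. On bounded sets of $(z,m)$, it is therefore bounded and Lipschitz, uniformly in $D$. So $H$ is finite and, by dominated convergence, differentiable. The chain rule gives (5), since $U_x=0$ when $w<0$.

A strictly increasing concave function on $\mathbb R$ has positive slopes, so $U_\xi>0$. This completes (P1). At $z=0$, Eq. (5) gives $H_z=p'H_m>aH_m$, which is (P2).

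*Property (P3).* For $z\ge0$, $H(z,m)$ is the optimal expected terminal cash of a firm that has stocked $z$ units in period $n$ and has bank balance $c_{n+1}m$ due at the end of that period. Let $z\ge1$ and $0<t\le1$. Compare this firm with a second one at $(z-t,\,m+bt)$ that places the same later orders. Their stocks never differ by more than $t$. Hence their terminal cash differs by at most $Ct$, where $C$ depends only on the prices, costs and interest rates.

On the event $A=\{D_n+\dots+D_N\le z-1\}$, both firms meet all demand. The second firm has $c_n(1+i_n)t$ more in the bank and saves $h_jt$ in each period $j\ge n$. Its surplus is positive before the final salvage, so it earns at least the deposit rate. It therefore ends at least $\delta_nt$ ahead. Taking expectations, and then the supremum over ordering rules, gives
$$H(z-t,m+bt)-H(z,m)\ge t\,\bigl[\delta_n\mathbb P(A)-C\,\mathbb P(A^c)\bigr].$$
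The bracket does not depend on $m$ or $t$, and it tends to $\delta_n>0$ as $z\to\infty$. Dividing by $t$ and letting $t\downarrow0$ yields (P3). ∎

**Proof of Theorem 1.** Write $U=U_{n+1}$ and $H=H_n$. We have $V_{n+1}(x,y)=U(x,x+y)$ for $x\ge0$, and $V_{n+1}(0,y)=U(w,y)$ for $w<0$. By Lemma 2(ii), almost surely $\partial V_{n+1}/\partial y=U_\xi$, and $\partial V_{n+1}/\partial x=U_x+U_\xi$ on the event $\{z>D_n\}$.

By (5), the left side of (6) minus its right side is therefore $H_z-c_n'(1+r)H_m$, evaluated at $(z,K_n(\xi_n-z))$. So the loan equation is $\phi(z)=0$ and the deposit equation is $\psi(z)=0$. Lemma 1 now gives (i). It also gives the optimal order $(S(\xi_n)-x_n)^+$, which is (7).

For (iii), let $z\ge\xi_n$ be a root of the loan equation. The nonincreasing function $\phi$ vanishes on $[z,\alpha_n]$. Hence $H$ is constant on the segment $\{(t,a_n(\xi_n-t)):z\le t\le\alpha_n\}$, and Lemma 2(iii) forces $F_n(z)=F_n(\alpha_n)$. For a root $z\le\xi_n$ of the deposit equation, use $\psi$, $b_n$ and $[\beta_n,z]$ in the same way. Finally, if $F_n$ is strictly increasing on $[0,\infty)$, Lemma 2(iii) makes $G(\cdot,\xi_n)$ strictly concave there, so the optimal order is unique. ∎
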